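# The Time–Space Trade-off of TreeShap

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear TreeShap computes the Shapley values of a decision tree with $L$ leaves, depth $D$ and $N$ features in $O(LD)$ time and $O(D^2+N)$ space. We determine how far these two bounds can be improved together. With read-only input, write-only output and $\Theta(W)$ words of workspace, the problem takes
$$\Theta\big(L\log D\cdot\min\{D,\;N/W\}\big)$$
nonscalar multiplications and divisions, for $D\le W\le N$ and $N\log D\le L\le 2^{D/2}$. The total time is determined up to one more factor of $\log D$. In particular, time $O(LD)$ requires space $\Omega(N\log D/D)$. Without the factor $\log D$, the lower bound also holds for randomized approximation on a word RAM.

## 1 Introduction

Shapley values are a standard way to explain the prediction of a tree model. TreeShap [1] computes them in polynomial time. Linear TreeShap, by Yu, Xu, Bifet and Read [2], saves a factor of $D$ in time at no cost in memory. Both algorithms keep one accumulator per feature, because a feature may be tested in many distant branches. It is natural to ask whether the time can become linear in the size of the tree, and whether the accumulators can be dropped without a slowdown.

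We show that both answers are no. Measured in nonscalar operations, Linear TreeShap is a factor $\Theta(D/\log D)$ from optimal. When $N\ge D^2$, this factor can be saved in operations, saved in space, or divided between the two, and no more can be saved.

### 1.1 Contrast with previous results

Table 1 concerns one tree and one sample. Throughout, logarithms are binary and
$$\Lambda=\min\{D,\;1+N/W\}.$$

| Result | Time | Space |
|---|---|---|
| TreeShap [1] | $O(LD^2)$ | $O(D^2+N)$ |
| Linear TreeShap [2] | $O(LD)$ | $O(D^2+N)$ |
| Quadrature, one node at a time [7, §3.3] | $O(LD)$ | $O(D+N)$ |
| **Every exact algorithm (Theorem 2.5)** | $\Omega(L\Lambda\log D)$ nonscalar | $W$ reals |
| **Every algorithm with error $L^{-5}$ (Theorem 2.6)** | $\Omega(L\Lambda)$ | $W\log L$ bits |
| **Exact algorithm (Theorem 2.8)** | $O(L\Lambda\log D)$ nonscalar, $O(L\Lambda\log^2D)$ total | $O(D+W)$ |

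*Table 1: Time and space for the Shapley values of a tree.*

Karczmarz et al. [3] also obtain time $O(LD)$. Recent quadrature methods [4, 5, 6] improve numerical stability, but their exact versions still take $O(LD)$ time. The closest work on memory is Guha's [7], which removes the term $D^2$ and keeps the term $N$. We know of no earlier lower bound for this problem beyond the input size.

Cutting a computation into segments that each produce a few outputs is the classical method for time–space trade-offs [8, 9, 10, 11]. That method counts how often the input is read. Our algorithm makes only $O(L\Lambda)$ reads, so counting reads cannot give the tight bound.

We instead apply Strassen's degree bound [12] and the Baur–Strassen theorem [13] inside every segment. The difficulty is that a segment inherits $W$ registers, which may hold rational functions of arbitrarily high degree. The new ingredients are a degree bound that tolerates these registers and a tree on which every segment must repeat a hard computation.

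Theorem 2.6 is a Borodin–Cook argument [10]. Adapting the sparsity of the instance to the space bound, as we do there, appears in [14]. The algorithm combines the telescoping idea of [2] with tools from computer algebra, credited in Section 2.6.

## 2 Methodology

### 2.1 Notation & Background

We use the game of [2]. A decision tree is a full binary tree whose internal nodes each test one feature. The two edges leaving a node carry its feature and have positive weights $w_e$ that sum to one. Fix a sample $x$.

For a node $v$ and a feature $j$, consider the edges with feature $j$ on the path from the root to $v$. Let $q_{j,v}$ be the product of $1/w_e$ over these edges if $x$ satisfies all of them, and $0$ otherwise. Put $\beta_{j,v}=q_{j,v}-1$. Thus $\beta_{j,v}\ge-1$, and $\beta_{j,v}=0$ if $j$ is not on the path.

For a leaf $v$, let $R^v_\emptyset$ be its value times the product of the weights on its path. The prediction with active feature set $S$ is
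$$f_S=\sum_v R^v_S,\qquad R^v_S=R^v_\emptyset\prod_{j\in S}q_{j,v}.$$
We write $\phi_i$ for the Shapley value of $i$ in the game $S\mapsto f_S$. It is the sum over the leaves of the Shapley values $\phi(R^v,i)$.

> **The Tree Shapley Value Problem in space $W$**
>
> **Input (read-only):** a sample $x$ and a decision tree with at most $L$ leaves, depth at most $D$ and at most $N$ features.
>
> **Output (write-only):** the pairs $(i,\phi_i)$, each written once, in any order.
>
> **Workspace:** $W$ registers, initially zero.

Except in Section 2.5, a register holds a real number, as in [2]. Algorithms may use $+,-,\times,/$, comparisons, rounding to an integer, random bits, and countably many real constants that do not depend on the weights or leaf values. A multiplication or division is *scalar* if a factor, or the divisor, is a constant. Otherwise it is *nonscalar*. Time counts all steps.

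The following form of the summary polynomial identity of [2] is a case of Owen's formula [15]; see also [4, 5, 6].

**Lemma 2.1.** For every leaf $v$,
$$\phi(R^v,i)=R^v_\emptyset\,\beta_{i,v}\int_0^1\prod_{j\ne i}(1+\beta_{j,v}t)\,dt .$$

*Proof.* With $N$ players, the Shapley weight of a set $S\not\ni i$ is $\int_0^1t^{|S|}(1-t)^{N-1-|S|}dt$. The marginal contribution of $i$ to $S$ is $R^v_\emptyset\beta_{i,v}\prod_{j\in S}q_{j,v}$. Summing over $S$ gives the product of the factors $1-t+tq_{j,v}$. ∎

We use three published facts.

- **Baur–Strassen [13].** If a straight-line program computes a rational function with $\tau$ nonscalar steps, reverse-mode differentiation computes all its first partial derivatives with at most $3\tau$. The new program divides only by divisors of the old one.
- **Bézout's inequality [16].** Define the degree of a closed subset of complex affine space as the sum of the degrees of its irreducible components. Then $\deg(V\cap V')\le\deg V\cdot\deg V'$.
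- **Fibre dimension [17].** A dominant morphism $X\to Y$ of irreducible varieties has fibres of dimension $\dim X-\dim Y$ over a nonempty open subset of $Y$.

### 2.2 A degree bound with advice

Strassen [12] showed that the elementary symmetric functions of $d$ variables need $\log d!$ nonscalar steps. We show that a free value, however complicated, lowers such a bound by at most $\log d$.

**Lemma 2.2.** Let $w$ consist of $p$ groups of $d$ variables. Let $\pi\in\mathbb C(w)^{pd}$ have algebraically independent entries that are invariant under permutations inside each group. Consider a straight-line program over $\mathbb C$ with inputs $w$ and $y=(y_1,\dots,y_h)$, and with $\tau$ nonscalar steps. Suppose that, for some $\rho\in\mathbb C(w)^h$, the substitution $y=\rho$ makes no divisor zero and makes the program output $\pi$. Then
$$\tau\ge p\log d!-h\log d .$$

*Proof.* Let $X\subseteq\mathbb C^{pd+h}$ be the Zariski open set where no divisor vanishes. The program computes a morphism $\Pi:X\to\mathbb C^{pd}$. It is dominant because $\Pi(w,\rho(w))=\pi(w)$. Its fibres therefore have dimension $h$ over a nonempty open set $O$.

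Choose $w^\circ$ with distinct coordinates such that $\pi(w^\circ)\in O$, and such that $(w',\rho(w'))$ is defined and lies in $X$ for every permutation $w'$ of $w^\circ$ inside the groups. These are finitely many nonempty open conditions. The fibre $Y=\Pi^{-1}(\pi(w^\circ))$ has dimension $h$. Its projection to the $w$-coordinates contains all $(d!)^p$ points $w'$, which lie in a grid with $d$ values per coordinate.

Introduce a variable $z$ for each nonscalar step, with the equation $z=\ell\ell'$ or $z\ell'=\ell$. Here $\ell,\ell'$ are affine forms in $w$, $y$ and the earlier $z$'s. Add the affine equations that set the outputs to $\pi(w^\circ)$. The solution set has degree at most $2^\tau$. Its open part where no divisor vanishes is isomorphic to $Y$, so every component meeting this part has dimension at most $h$.

We finish with a standard count, as in [18]. The projection of an irreducible variety $V$ of dimension at most $h$ contains at most $d^h\deg V$ grid points. This is clear if all $w$-coordinates are constant on $V$. Otherwise, set a nonconstant coordinate to each of its $d$ grid values. Each section has dimension at most $h-1$ and degree at most $\deg V$, and induction applies to its components.

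Summing over the components gives $(d!)^p\le2^\tau d^h$. ∎

### 2.3 A hard tree and its Shapley values

In Sections 2.3–2.5 we assume
$$2^{10}\le D\le N,\qquad N\log D\le L\le2^{D/2}.\tag{1}$$
For an integer $1\le d\le D/16$, put
$$B=\lfloor N/(16d)\rfloor,\qquad n=dB,\qquad r=2\lfloor L/N\rfloor,\qquad m=rB.$$
Then
$$N/32\le n\le N/16,\qquad L/32\le rn=md\le L/8,\qquad r\ge2\log D-2\ge\log d+12.\tag{2}$$

Take a *pool* of $n$ features, and partition it in $r$ ways into $B$ blocks of size $d$. Call the blocks $X_1,\dots,X_m$. For a subset $A$ of the pool, let $\Gamma(A)=\{g:X_g\cap A\ne\emptyset\}$. The usual random construction of expanders gives the following.

**Lemma 2.3.** The partitions can be chosen so that every $A$ satisfies
$$|\Gamma(A)|\ge\tfrac34\,r\min\{|A|,\;B/1024\}.$$

*Proof.* Choose the partitions independently and uniformly. Let $1\le s\le B/512$ and $u=\lfloor3rs/4\rfloor$. Fix a set $A$ of size $s$ and a set $U$ of $u$ blocks, of which $u_j$ belong to partition $j$. By the inequality of arithmetic and geometric means,
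$$\Pr[\Gamma(A)\subseteq U]\le\prod_j(u_j/B)^s\le(u/m)^{rs}.$$
Put $\theta=e^3s/B<1/16$. Since $u/m\le s/B$, the union bound over $A$ and $U$ is at most
$$\Big(\frac{edB}{s}\Big)^s e^u\Big(\frac um\Big)^{rs-u}\le\big(e^4d\,\theta^{r/4-1}\big)^s\le(e^4/256)^s<4^{-s}.$$
The sum over $s$ is less than one. So, for some choice, $|\Gamma(A)|\ge\frac34r|A|$ whenever $|A|\le B/512$. This also holds for singletons, which meet $r$ blocks. For larger $A$, pass to a subset of size $\max\{1,\lfloor B/512\rfloor\}\ge B/1024$. ∎

**Definition (the tree $T_d$).** All features are binary, and $x$ is the all-ones sample. Start with a full binary tree with $m$ leaves and depth $\lceil\log m\rceil$. It uses one new feature per level, and all its weights are $1/2$.

Replace its $g$-th leaf by a *chain* of $4d$ decision nodes. At each of these nodes, the edge that $x$ satisfies continues the chain, and the other edge exits to a leaf. The last continuing edge also ends in a leaf. The chain has three parts.

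1. The first $d$ nodes test the features of $X_g$. The $j$-th continuing edge has weight $1/(1+b_j)$, where $b_j=j/d^2$.
2. The next $d$ continuing edges have variable weights $w_{g,1},\dots,w_{g,d}\in[\frac d{d+1},1)$.
3. The last $2d$ continuing edges have weight $\frac d{d+1}$. The exit leaves of this part have variable values $a_{g,0},\dots,a_{g,2d-1}\in[0,1]$.

Parts 2 and 3 test $3d$ further features, the same in every chain. All other leaves have value zero.

By (1) and (2), $T_d$ has $m(4d+1)\le L$ leaves, depth at most $D/2+D/4$, and at most $D/2+3d+n\le N$ features. No feature repeats along a path.

Let $\delta_g$ be the depth at which chain $g$ starts. Let $\Theta_g(t)$ be the product, over the $\delta_g$ edges above it, of $1+t$ if $x$ satisfies the edge and $1-t$ otherwise. Define
$$E_j(t)=b_j\prod_{j'\ne j}(1+b_{j'}t),\qquad P_g(t)=\prod_{l=1}^d\big(w_{g,l}+(1-w_{g,l})t\big).$$
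Write $j(i,g)$ for the position of a pool feature $i\in X_g$ in chain $g$. Lemma 2.1 gives
$$\phi_i=\sum_{g:\,i\in X_g}\ \sum_{k=0}^{2d-1}\mu_{i,g,k}\,a_{g,k},\qquad
\mu_{i,g,k}=\kappa_{g,k}\int_0^1\Theta_g(t)(1-t)\Big(1+\frac td\Big)^kE_{j(i,g)}(t)P_g(t)\,dt,\tag{3}$$
where
$$\kappa_{g,k}=\frac{2^{-\delta_g}}{d+1}\Big(1+\frac1d\Big)^{-k}\prod_{j=1}^d(1+b_j)^{-1}$$
is a positive rational number.

### 2.4 Exact computations

Take $d=\lfloor D/16\rfloor\ge64$, and fix an algorithm with $W$ registers. Let $\mathbb K$ be the countable field generated by its constants. Choose the numbers $w_{g,l}$ and $a_{g,k}$ algebraically independent over $\mathbb K$, and consider any correct run on this input.

Every value in the run lies in $\mathbb F=\mathbb K(w,a)$, which we regard as a field of rational functions. Fix the outcomes of the branches, and replace each operand whose value lies in $\mathbb K$ by that constant. This covers random bits and the results of rounding. The run becomes a straight-line program over $\mathbb K$, with no more nonscalar steps than before, and its pool outputs are the functions (3). A *segment* is a sequence of consecutive steps.

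**Proposition 2.4.**

(a) Suppose a segment has $\tau$ nonscalar steps and outputs $\phi_i$ for a set $A$ of $2W$ pool features. Then some $A'\subseteq A$ with $|A'|\ge W$ satisfies
$$3\tau\ge\big(\tfrac12d\,|\Gamma(A')|-4W\big)\log d .$$

(b) The whole run has at least $\frac16rn\log d$ nonscalar steps.

*Proof.* (a) We turn the segment into a program with advice that evaluates $P_g$ for all $g\in\Gamma(A')$.

*Step 1: cancel the registers from the derivative.* Let $\rho\in\mathbb F^W$ be the register contents when the segment starts. Replace them by new variables $y$. The segment then computes rational functions $\Phi_i(w,a,y)$ with $\Phi_i(w,a,\rho)=\phi_i$, and no divisor vanishes at $y=\rho$. By the chain rule,
$$\frac{\partial\phi_i}{\partial a_{g,k}}=\frac{\partial\Phi_i}{\partial a_{g,k}}\Big|_{y=\rho}+\sum_{j=1}^W\frac{\partial\Phi_i}{\partial y_j}\Big|_{y=\rho}\,\frac{\partial\rho_j}{\partial a_{g,k}}.$$

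The $2W\times W$ matrix $(\partial\Phi_i/\partial y_j)|_{y=\rho}$ has a left kernel of dimension at least $W$ over $\mathbb F$. This kernel projects onto some $W$ coordinates surjectively. Hence it contains a vector $\lambda^*$ whose support $A'$ has size at least $W$.

Introduce $2W$ more variables $\lambda$, and put $\Psi=\sum_{i\in A}\lambda_i\Phi_i$. By Baur–Strassen, all $\partial\Psi/\partial a_{g,k}$ can be computed with $3(\tau+2W)$ nonscalar steps. At $(y,\lambda)=(\rho,\lambda^*)$ no divisor vanishes, and the choice of $\lambda^*$ gives
$$\frac{\partial\Psi}{\partial a_{g,k}}\Big|_{(\rho,\lambda^*)}=\sum_{i\in A}\lambda_i^*\frac{\partial\phi_i}{\partial a_{g,k}}
=\kappa_{g,k}\int_0^1\Theta_g(t)(1-t)\Big(1+\frac td\Big)^kQ_g(t)P_g(t)\,dt.\tag{4}$$
Here $Q_g=\sum_{i\in A\cap X_g}\lambda_i^*E_{j(i,g)}\in\mathbb F[t]$, and the integral is extended $\mathbb F$-linearly.

*Step 2: recover $P_g$.* Write $\Gamma=\Gamma(A')$, and let $g\in\Gamma$. Among $E_1,\dots,E_d$, only $E_j$ is nonzero at $-1/b_j$. These polynomials are thus linearly independent, and $Q_g\ne0$.

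The product $Q_gP_g$ has degree less than $2d$. The polynomials $(1+t/d)^k$, $0\le k<2d$, form a basis in this degree, and $\Theta_g(t)(1-t)>0$ on $(0,1)$. So the map from the coefficients of $Q_gP_g$ to the $2d$ values (4) is an invertible matrix with rational entries. Inverting it takes no nonscalar step.

Choose $d$ distinct rationals $s_1,\dots,s_d$, different from $1$ and from the roots of all $Q_g$ with $g\in\Gamma$. Each $Q_g(s_l)$ is a rational linear form in $\lambda^*$. Thus $d$ divisions per chain give
$$\pi_{g,l}=P_g(s_l)=(Q_gP_g)(s_l)\,/\,Q_g(s_l).$$

*Step 3: apply the degree bound.* The functions $\pi_{g,l}$ are symmetric in $w_{g,1},\dots,w_{g,d}$. Together with $P_g(1)=1$, they determine $P_g$. Its roots $w_{g,l}/(w_{g,l}-1)$ determine the weights up to order. The map from the weights to $\pi$ is therefore generically finite, so the $d|\Gamma|$ functions $\pi_{g,l}$ are algebraically independent.

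Treat all leaf values, and the weights of chains outside $\Gamma$, as complex constants with their chosen values. This identifies $\mathbb F$ with a subfield of $\mathbb C(w_{g,l}:g\in\Gamma)$, so nonzero divisors stay nonzero. Lemma 2.2, with the $3W$ advice values $(\rho,\lambda^*)$, gives
$$3(\tau+2W)+d|\Gamma|\ \ge\ |\Gamma|\log d!-3W\log d .$$
For $d\ge64$ we have $\log d!-d\ge\frac12d\log d$ and $6\le\log d$. This proves (a).

(b) The whole run inherits no registers. Repeat the argument with $\Psi$ the sum of all pool outputs, so that $\lambda^*$ is the constant all-ones vector. No advice is needed, and $\Gamma$ contains all $m$ chains. We obtain $3\tau+dm\ge m\log d!$, and $md=rn$. ∎

**Theorem 2.5 (Main).** Assume (1), and let $W\ge1$. Every exact algorithm for the Tree Shapley Value Problem in space $W$ performs
$$\Omega\big(L\log D\cdot\min\{D,\;1+N/W\}\big)$$
nonscalar steps on some input. The shape of the tree, its features and the sample can be fixed in advance, independently of $W$ and of the algorithm.

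*Proof.* If $W>n/2048$, then $N/W=O(1)$, and Proposition 2.4(b) suffices.

Otherwise, cut the run after every $2W$-th pool output. There are $\lfloor n/(2W)\rfloor\ge n/(4W)$ complete segments. For each of them, Lemma 2.3 and $r\ge18$ give
$$d\,|\Gamma(A')|\ \ge\ \tfrac34r\min\{dW,\;n/1024\}\ \ge\ 16W.$$
By Proposition 2.4(a), the segment has at least $\frac1{12}d|\Gamma(A')|\log d$ nonscalar steps. The total is at least
$$\frac{rn}{64}\,\min\Big\{d,\ \frac n{1024\,W}\Big\}\log d .$$
The theorem follows from (2). ∎

In particular, an algorithm that always runs in time $O(LD)$ needs $W=\Omega(N\log D/D)$ in the range (1), once $D$ is large enough. Taking $N$ to be a large power of $D$ shows that no algorithm has both time $O(LD)$ and space polynomial in $D$.

**Remark.** An algorithm that uses only arithmetic and comparisons follows the same run on all inputs near the chosen one, because each comparison is either strict or an identity. The bound then also holds for rational inputs.

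### 2.5 Approximate computations

We next show that the factor $\Lambda$ is needed even without exact arithmetic. Let the leaf values lie in $\{0,\frac1L,\dots,\frac{L-1}L\}$, and let the algorithm know the rest of the input.

We model an algorithm with $W\log L$ bits of memory as a distribution over layered branching programs of width at most $L^W$. Each node reads one leaf value, and edges may write outputs. Up to a constant factor in $W$, this includes every randomized word RAM with $W$ words of $O(\log L)$ bits.

**Theorem 2.6.** Assume (1), and let $W\ge1$. Suppose such an algorithm, on every input and with probability at least $2/3$, outputs all Shapley values with additive error at most $L^{-5}$. Then it makes $\Omega(L\min\{D,1+N/W\})$ reads in the worst case.

*Proof.* Use $T_d$ with $w_{g,l}=d/(d+1)$, for a value of $d$ chosen below. All weights are then fractions with $O(\log L)$ bits. On $[0,1]$ we have $\Theta_g\ge(1-t)^{\delta_g}$, $E_j\ge d^{-2}$ and $P_g\ge1/e$. Also $2^{\delta_g}\le2m$. Hence (3) gives
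$$\mu_{i,g,k}\ge\frac{e^{-4}}{2m(d+1)\,d^2\,(\delta_g+2)}>2L^{-4},$$
using $2m(d+1)\le L/2$, $d\le L/16$ and $\delta_g+2\le L$.

Consequently, if $i\in X_g$ and all leaf values except $a_{g,k}$ are fixed, a given output for $i$ is correct for at most one of the $L$ values of $a_{g,k}$.

Draw the $a_{g,k}$ independently and uniformly. Fix a program in the distribution that succeeds with probability at least $2/3$. If $W>N/2^{18}$, take $d=1$. A program with fewer than $2m$ reads always misses a variable leaf, so it succeeds with probability at most $1/L$. Since $2m\ge L/16$, this case is done.

Otherwise take
$$d=\min\{\lfloor D/16\rfloor,\lfloor N/(2^{18}W)\rfloor\},\qquad s=4W+8 .$$
Then $B\ge2^{14}W$, so $s\le B/1024$. Cut the program into stages of $srd/2$ reads.

Start a stage at a fixed node and condition on the values it reads. This fixes its outputs. Suppose they cover a set $A$ of $s$ pool features. There are $rs$ incidences between $A$ and the chains, and $|\Gamma(A)|\ge\frac34rs$. So at least $rs/2$ chains contain exactly one feature of $A$. The stage reads all $2d$ variable leaves of at most $rs/4$ chains.

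Each feature lies in $r$ chains. Therefore at least $s/4$ features of $A$ have a chain that contains an unread variable leaf and no other feature of $A$. Choose one such leaf per feature, and fix all other leaves. The outputs for these features are all correct with probability at most $L^{-s/4}$.

If there were at most $n/s$ stages, then on every successful input some stage would correctly output at least $s$ pool values. A union bound over stages and starting nodes would bound the success probability by $L\cdot L^W\cdot L^{-s/4}=1/L$. So the number of reads exceeds
$$\lfloor n/s\rfloor\, srd/2\ \ge\ rnd/4\ \ge\ Ld/128 .\qquad∎$$

### 2.6 A matching algorithm and complexity analysis

We return to arbitrary trees, in which features may repeat along a path. We assume that the read-only tree has parent pointers and lists the nodes of each feature. Neither affects the lower bounds, where the shape and the features are fixed. As in [2], we precompute constants that depend only on $D$. We need $O(D)$ of them, and we take $D\ge2$.

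Put $t_l=2^{-l}$ for $1\le l\le D$. Choose $\omega_l$ so that
$$I(g)=\sum_l\omega_l\,g(t_l)$$
equals $\int_0^1g$ for all polynomials of degree less than $D$. The functional $I$ is also defined on the rational functions below, because $1+\beta t_l>0$ for $\beta\ge-1$.

The FFT multiplies polynomials of degree $k$ in $O(k\log k)$ time, with $O(k)$ nonscalar steps and $O(k)$ space. Since $lj=\binom{l+j}2-\binom l2-\binom j2$, the matrix $(t_l^j)$ is a Hankel matrix up to diagonal scalings [19]. For $j=O(D)$, this matrix and its transpose can thus be applied in $O(D\log D)$ time, with no nonscalar step.

The next proof uses a transposed product tree [20]; Guha [7] uses a recursion of this kind for a single leaf. Working in pieces of length $D/\log D$ to save space is a device from [21].

**Lemma 2.7.** Consider a walk of $s$ steps along tree edges that starts and ends at the root and visits each leaf at most once. One can produce a number for each step so that, for every feature $i$, the numbers on steps with feature $i$ sum to $\sum_{v\text{ visited}}\phi(R^v,i)$. This takes $O((s+D)\log^2D)$ time, $O((s+D)\log D)$ nonscalar steps and $O(D)$ space.

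*Proof.* Let the walk be $v_0,\dots,v_s$. Step $k$ has a feature $i_k$ and changes only $\beta_{i_k,\cdot}$, say from $\beta_k^-$ to $\beta_k^+$. Put $c_k=R_\emptyset^{v_k}$ if $v_k$ is a leaf, and $c_k=0$ otherwise. A stack for the current path, with a search tree on its features, supplies these numbers in $O(\log D)$ time and $O(1)$ nonscalar steps each. Define
$$C_k=\prod_j(1+\beta_{j,v_k}t),\qquad G_k=\sum_{l=1}^kc_lC_l,\qquad z_k=(1+\beta_k^-t)(1+\beta_k^+t).$$

Fix $i$, and let $\theta_k=\beta_{i,v_k}/(1+\beta_{i,v_k}t)$. By Lemma 2.1, the required sum is $\sum_kI\big(\theta_k(G_k-G_{k-1})\big)$. Since $G_0=0$ and $\theta_s=0$, summation by parts turns it into
$$\sum_kI\big((\theta_{k-1}-\theta_k)G_{k-1}\big)=\sum_{k:\,i_k=i}(\beta_k^--\beta_k^+)\,I(G_{k-1}/z_k).\tag{5}$$
It remains to compute $I(G_{k-1}/z_k)$ for every $k$.

The row vector $\sigma_k=(C_k,G_k)$ satisfies $\sigma_0=(1,0)$ and
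$$\sigma_k=\sigma_{k-1}M_k/z_k,\qquad M_k=\begin{pmatrix}(1+\beta_k^+t)^2&c_k(1+\beta_k^+t)^2\\0&z_k\end{pmatrix}.$$
For an interval $J=\{k+1,\dots,k'\}$ of steps, let $M_J$ and $z_J$ be the ordered products over $J$. They have degree at most $2|J|$. Define the moments
$$\eta_J[j]=I(t^j\sigma_k/z_J)\in\mathbb R^2,\qquad0\le j\le2|J| .$$
If $J$ splits into a first part $J_1$ and a second part $J_2$, then
$$\eta_{J_1}[j]=\sum_l\eta_J[j+l]\;[t^l]z_{J_2},\qquad \eta_{J_2}[j]=\sum_l\eta_J[j+l]\;[t^l]M_{J_1},\tag{6}$$
where $[t^l]$ extracts a coefficient. These sums are a constant number of convolutions. The second entry of $\eta_{\{k\}}[0]$ is $I(G_{k-1}/z_k)$.

Cut the walk into intervals $J$ of length $b=\lceil D/\log D\rceil$, the last possibly shorter. Between intervals, keep only the path data and the values of the current $\sigma$ at $t_1,\dots,t_D$. Process each interval as follows.

1. Halve $J$ recursively, and compute $M_{J'}$ and $z_{J'}$ for all resulting intervals $J'$ from the bottom up.
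2. Evaluate $M_J$ and $z_J$ at $t_1,\dots,t_D$.
3. Obtain $\eta_J$ by applying the transposed evaluation matrix to the values $\omega_l\,\sigma(t_l)/z_J(t_l)$.
4. Apply (6) from the top down, and emit the terms of (5).
5. Replace each $\sigma(t_l)$ by $\sigma(t_l)M_J(t_l)/z_J(t_l)$.

Steps 1 and 4 take $O(b\log^2b)=O(D\log D)$ time. They use $O(b\log b)=O(D)$ nonscalar steps and space. The other steps meet the same bounds. There are $O(1+s\log D/D)$ intervals, which gives the claim. ∎

**Theorem 2.8.** For every $W\ge1$, the Tree Shapley Value Problem can be solved exactly in space $O(D+W)$, with $O(L\Lambda\log D)$ nonscalar steps and $O(L\Lambda\log^2D)$ time.

*Proof.* We may assume $D\le L$ and $N\le L$. Use the cheaper of two schedules.

The first splits the features into $\lceil N/W\rceil$ groups of at most $W$. For each group, apply Lemma 2.7 to a tour of the whole tree, which has fewer than $4L$ steps. Keep accumulators for that group only, and output them at the end of the tour.

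The second treats one feature $i$ at a time. For each node $u$ that tests $i$, check in $O(D)$ time whether a proper ancestor also tests $i$. If none does, apply Lemma 2.7 to the walk that goes from the root to $u$, tours the subtree of $u$, and returns. Every leaf with $i$ on its path is visited exactly once, and the other leaves contribute zero to $\phi_i$. If $L_u$ is the number of leaves below $u$, the walk has $O(L_u+D)$ steps. Over all features, $\sum_u(L_u+D)\le2LD$. ∎

For $D\le W\le N$, changing $W$ by a constant factor changes $\Lambda$ by at most a constant factor. Theorems 2.5 and 2.8 therefore give the tight bound in the abstract.

## 3 Limitations

The nonscalar count is tight, but a factor $\log D$ remains open for the total time. We do not claim tightness for $W<D$ or outside (1). Condition (1) asks that there be at least $\log D$ leaves per feature, and that the depth be at least twice that of a balanced tree.

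An output array that can be updated counts as workspace, as it does in [2] and [7]. The lower bounds concern one sample and do not allow free preprocessing of the leaf values or, in Theorem 2.5, of the weights. Theorem 2.8 is a statement about exact arithmetic. We have not implemented the algorithm and make no claim about its floating-point stability.

## References

[1] S. Lundberg et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence* 2, 2020.

[2] P. Yu, C. Xu, A. Bifet, J. Read. Linear TreeShap. arXiv:2209.08192, 2022.

[3] A. Karczmarz, A. Mukherjee, P. Sankowski, P. Wygocki. Improved feature importance computations for tree models: Shapley vs. Banzhaf. arXiv:2108.04126, 2021.

[4] W. Li, Y. Yu, B. K. H. Low. TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. arXiv:2602.11623, 2026.

[5] R. Wettenstein, R. Mitchell, P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497, 2026.

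[6] M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

[7] S. Guha. Who explains the explanations? Correctness, memory, shape and streams. arXiv:2612.15941, 2026.

[8] D. Grigoriev. An application of separability and independence notions for proving lower bounds of circuit complexity. *Zap. Nauchn. Sem. LOMI* 60, 1976.

[9] M. Tompa. Time-space tradeoffs for computing functions, using connectivity properties of their circuits. *J. Comput. Syst. Sci.* 20, 1980.

[10] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 1982.

[11] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.* 43, 1991.

[12] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20, 1973.

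[13] W. Baur, V. Strassen. The complexity of partial derivatives. *Theor. Comput. Sci.* 22, 1983.

[14] H. Klauck, R. Špalek, R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.* 36, 2007.

[15] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[16] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theor. Comput. Sci.* 24, 1983.

[17] I. Shafarevich. *Basic Algebraic Geometry 1*, Chapter 1, §6.3. Springer.

[18] J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.

[19] L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.

[20] A. Bostan, G. Lecerf, É. Schost. Tellegen's principle into practice. *ISSAC*, 2003.

[21] J. von zur Gathen, V. Shoup. Computing Frobenius maps and factoring polynomials. *Computational Complexity* 2, 1992.
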